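# One Polynomial to Optimize Almost All Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot reinforcement learning asks for a precomputed object that turns a reward into a good policy without planning. Forward-backward representations do this through a forward map that depends on the task in an unrestricted way, and so may contain a whole planner. We show that a forward map that does not depend on the task is enough.

For every Markov decision process with $n$ state-actions and every centered Gaussian prior on rewards, a policy whose action weights are polynomials of degree $O(\varepsilon^{-1}\log(n/\varepsilon))$ in the reward attains a fraction $1-\varepsilon$ of the optimal expected return. One inner product per action already attains a fraction $1/(4\ln 2n)$, and this bilinear representation solves a single convex program. No structure is assumed on the dynamics, and neither bound involves the horizon. An additive guarantee holds in continuous spaces, where the representation can be fitted by least squares.

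We also prove lower bounds. Reaching $95\%$ of the optimum can require degree $\Omega(\log n)$. Degree one can lose a factor $\sqrt{\log n/\log\log n}$. Asking for all rewards instead of almost all raises the degree to $n^{\Omega(1)}$.

## 1 Introduction

How much planning can be done before the reward is known? Suppose an agent may study its environment for as long as it likes, but must then answer each reward by evaluating a fixed, explicit formula. Can it compete with an agent that solves each task from scratch?

Touati and Ollivier [TO21] raised this question and proposed the forward-backward (FB) representation. A reward is encoded linearly as $z\in\mathbb R^d$, and the agent maximizes $F(s,a,z)^\top z$ over actions. Nothing limits how $F$ depends on $z$. Their existence proof stores in $F$ the solution of one planning problem for every $z$, so it does not say whether planning has been removed or only moved into $F$.

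Some methods do have an explicit dependence on $z$. Generalized policy improvement (GPI) takes a maximum over stored successor features [BDM+17]. One-step FB [ZJE26] uses scores $F(s,a)^\top z$. Both perform one step of policy improvement, which may end far from the optimum.

We give explicit formulas that compete with the optimal policy in every environment. Performance is measured on random tasks, as in the zero-shot objective of [Oll25b]. Our results are the following.

- In every finite Markov decision process (MDP), a policy with weights $F(s,a)^\top\varphi_k(z)$ is near-optimal on almost all rewards (Theorem 2). Here $\varphi_k$ is a fixed list of polynomials of degree at most $k$, and $k$ is logarithmic in the number $n$ of state-actions, whatever the horizon.

- A bilinear formula, storing $d+1$ numbers per state-action, is within a factor $4\ln 2n$ of optimal (Theorem 4). It comes from one convex program, with no sampling of tasks. In contrast, GPI over polynomially many policies can lose a factor $n^{1/4-o(1)}$ (Proposition 7).

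- In general state spaces, a task-conditioned agent, such as a trained FB model, can be converted into polynomial form by regression. The loss is observable and controls the return (Theorem 5).

- The logarithmic degree is optimal, degree one cannot give a constant factor, and "almost all" cannot be replaced with "all" (Theorem 6).

## 2 Problem and Notation

Consider a reward-free MDP with transition probabilities $P$, discount factor $0<\gamma<1$ and initial distribution $\mu_0$. Except in Theorem 5, it has $n<\infty$ state-actions, all reachable from $\mu_0$. The available actions may depend on the state. Transition probabilities may sum to less than $1$, the missing mass ending the episode.

The *successor measure* of a policy $\pi$, started from $\mu_0$, is
$$M^\pi(s,a):=\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a\mid \mu_0,\pi).$$
The return of $\pi$ for a reward $r$ is $\langle M^\pi,r\rangle$, where $\langle\cdot,\cdot\rangle$ is the usual dot product. For a scalar or vector function $x$ on state-actions, set
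$$(\operatorname{div}x)(s):=\sum_a x(s,a)-\gamma\sum_{s',a'}P(s\mid s',a')\,x(s',a').$$
The successor measures form the polytope
$$K:=\{x\ge0:\ \operatorname{div}x=\mu_0\}.$$
Each $x\in K$ is the successor measure of the policy $\pi(a|s)\propto x(s,a)$, defined arbitrarily at states of zero mass [Put94, §6.9].

Tasks are rewards $r_z(s,a):=B(s,a)^\top z$, for given features $B(s,a)\in\mathbb R^d$. Write
$$J^\pi(z):=\langle M^\pi,r_z\rangle,\qquad J^\star(z):=\max_\pi J^\pi(z).$$
Unless stated otherwise, $z$ is either standard Gaussian or uniform on $\{-1,1\}^d$, and $\mathbb E$ is the expectation over $z$. A policy that ignores $z$ has expected return $0$. Thus $\mathbb E J^\star$ is exactly the benefit of adapting to the task.

Every centered Gaussian prior on rewards has this form, with $d\le n$. The setting also covers compressed tasks. If $r$ is centered Gaussian and $z$ is a whitened linear encoding of $r$, then $\mathbb E[r\mid z]$ is linear in $z$. Taking it as $r_z$ makes $\mathbb EJ^\star$ the best return of any agent using that encoding, including any FB agent [Oll25b].

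The problem is to find policies $\pi_z$, given by a simple formula in $z$, for which $\mathbb EJ^{\pi_z}(z)$ is close to $\mathbb EJ^\star$.

## 3 Encoding Near-Optimal Policies via Polynomial Successor Measures

**Core idea.** Let $x^\star(z)\in K$ be an optimal successor measure for task $z$. Expand it in orthogonal polynomials of $z$:
$$x^\star=x^\star_{[0]}+x^\star_{[1]}+x^\star_{[2]}+\cdots$$
The equation $\operatorname{div}x^\star(z)=\mu_0$ is linear and does not involve $z$. So every term of positive degree has zero divergence. We may rescale or delete these terms and still obey the dynamics *exactly*. This is why errors do not accumulate over time.

The reward is linear in $z$, so the whole expected return comes from $x^\star_{[1]}$. The higher terms serve only to keep the measure nonnegative.

Now multiply the term of degree $j$ by $\tau^j$, with $\tau<1$. This averages $x^\star$ over noisy copies of $z$, so it preserves nonnegativity. It multiplies the expected return by $\tau$. The terms now decay geometrically, and those beyond degree $O(\log n)$ can be deleted after mixing in a small amount of exploration.

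**General statement.** Let $\varphi_k(z)\in\mathbb R^D$ list the orthonormal polynomials of degree at most $k$. These are Hermite polynomials for Gaussian $z$ and multilinear monomials for signs, so $D\le\binom{d+k}{k}$. They do not depend on the MDP.

**Definition 1 (Policies of degree $k$).** A *representation of degree $k$* is a map $F$ from state-actions to $\mathbb R^D$. It defines the policies
$$\pi_z(a|s)\propto\big(F(s,a)^\top\varphi_k(z)\big)_+ ,$$
where $t_+=\max(t,0)$. The policy is uniform at states where all weights vanish.

**Theorem 2 (Logarithmic degree optimizes almost all rewards).** *Consider any finite MDP and any features $B$. Let $0<\varepsilon,\xi<1$.*

1. *If $k\ge\frac3\varepsilon\ln\frac{90n}{\varepsilon^2}$, some representation of degree $k$ satisfies*
$$\mathbb EJ^{\pi_z}(z)\ge(1-\varepsilon)\,\mathbb EJ^\star .$$

2. *If $1\le k\le2\ln(100n)$, some representation of degree $k$ satisfies*
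$$\mathbb EJ^{\pi_z}(z)\ge\frac{k}{32\ln(100n)}\,\mathbb EJ^\star .$$

3. *For Gaussian $z$, some representation of degree $O\big(\varepsilon^{-2}\log\frac{2n}{\varepsilon\xi}\big)$ satisfies*
$$J^{\pi_z}(z)\ge J^\star(z)-\varepsilon\,\mathbb EJ^\star$$
*for all $z$ outside a set of probability at most $\xi$.*

The constants are absolute. In particular, the degree stays bounded as $\gamma\to1$, and no low-rank approximation of the successor measures is assumed.

**The bilinear case.** With linear features of $z$ there is a more direct construction. It never refers to the optimal policies of individual tasks.

**Definition 3 (Bilinear representation).** Let $\rho\in K$, and let $F(s,a)$ and $V(s)$ take values in $\mathbb R^d$. Define the vector Bellman residual and its Euclidean norm,
$$\delta(s,a):=B(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s),\qquad w:=\|\delta\| .$$
The triple $(\rho,F,V)$ is a *bilinear representation* if
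$$\|F\|\le1,\qquad \delta=wF,\qquad \operatorname{div}(\rho F)=0,\qquad \rho\in\arg\max_{x\in K}\langle x,w\rangle .$$

Thus $F$ is the direction of the residual, and $\rho$ comes from a policy that seeks large residuals.

**Theorem 4 (One inner product per action).** *Every finite MDP, with any features $B$, has a bilinear representation. Given one, set $L(z):=\max_{s,a}|F(s,a)^\top z|$ and*
$$\pi_z(a|s)\propto\rho(s,a)\left(1+\frac{F(s,a)^\top z}{L(z)}\right),$$
*with $0/0=0$. Then for every $z\in\mathbb R^d$,*
$$J^{\pi_z}(z)=\langle\rho,r_z\rangle+\frac{\langle\rho,\;w\,(F^\top z)^2\rangle}{L(z)},\qquad J^\star(z)\le\langle\mu_0,V^\top z\rangle+L(z)\langle\rho,w\rangle. \tag{1}$$
*Consequently,*
$$\mathbb EJ^{\pi_z}(z)\ge\frac{\mathbb EJ^\star}{4\ln 2n}.$$

For short episodes, the factor improves to about $\sqrt{\log n}$, which is essentially optimal (Appendix A).

## 4 Learning and Using Polynomial Representations

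**Computing the bilinear representation.** Setting $Y=\rho F$, Definition 3 expresses optimality in the second-order cone program
$$\max_{\rho,Y}\ \sum_{s,a}Y(s,a)^\top B(s,a)\quad\text{subject to}\quad\rho\in K,\quad\operatorname{div}Y=0,\quad\|Y(s,a)\|\le\rho(s,a). \tag{2}$$
This program has $n(d+1)$ variables, and $V$ is the multiplier of the constraint $\operatorname{div}Y=0$. It takes the place of the fixed-point equation between $F$ and $\pi_z$ in [TO21].

**Learning higher degrees by regression.** Suppose we have some task-conditioned policies $\hat\pi_z$. Sample $z$, then sample $(s,a)$ from $(1-\gamma)M^{\hat\pi_z}$ by running $\hat\pi_z$ for a geometric time. In this paragraph, $\rho$ denotes the resulting law of $(s,a)$. Predict the task features from the visited state-action, using the loss
$$\ell(G):=\mathbb E\,\|G(s,a)-\varphi_k(z)\|^2 .$$
Given $G$ and $0<\tau<1$, define
$$F(s,a)_j:=\rho(a|s)\,\tau^{\deg j}\,G(s,a)_j, \tag{3}$$
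where $\deg j$ is the degree of the $j$-th component of $\varphi_k$.

**Theorem 5 (General state spaces and imperfect training).** *Let the state space be standard Borel, the action set finite, and $P$ a probability kernel. Allow rewards $r_z=r_0+B^\top z$ with $r_0\ge0$ and $R^2:=\mathbb E\|r_z\|_\infty^2<\infty$.*

*Let $(\hat\pi_z)$ be a measurable family of policies. Assume that all the measures $(1-\gamma)M^{\hat\pi_z}$ have density at most $C$ with respect to one probability measure. Then for every $G\in L^2(\rho)$, the policies defined by (3) satisfy*
$$\mathbb EJ^{\pi_z}(z)\ \ge\ \tau\,\mathbb EJ^{\hat\pi_z}(z)-\frac{2R}{(1-\gamma)^2}\sqrt{\ell(G)-\min\ell+C\tau^{2k+2}}\ .$$

The minimum is over all of $L^2(\rho)$. The constant $C$ is a coverability coefficient [XFB+23], and one can take $C=n$ in finite spaces. With $\tau=1-\varepsilon$, truncation costs at most $\varepsilon$ at degree $O\big(\varepsilon^{-1}\log\frac{2C(1+R)}{\varepsilon(1-\gamma)}\big)$, regardless of the number of states. The loss uses no bootstrapping, and its value can be estimated on held-out trajectories.

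**Using the representation.** Once $z$ is known, compute $\varphi_k(z)$, or $z/L(z)$ in the bilinear case. Each decision then takes one inner product per available action.

**Limitations.** Near-optimality uses $d^{O(\log n)}$ features for fixed $\varepsilon$. This is quasi-polynomial, whereas a library of policies may need size exponential in a power of $n$ (Proposition 7). Still, in a tabular MDP it is more arithmetic than planning. What it removes is the sequence of Bellman updates. We do not know whether near-optimality is possible at polynomial size and polylogarithmic depth.

The representations depend on $\mu_0$ and on the prior. We assume access to the model in (2), or to the policies $\hat\pi_z$ in (3), and do not address exploration. We report no experiments.

## 5 Hard Environments

The three main restrictions above are necessary: logarithmic degree, a growing loss at degree one, and an exceptional set of rewards.

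**Theorem 6 (Lower bounds).** *Fix any $\gamma$. For each statement below and infinitely many $n$, there is an MDP with $n$ state-actions, together with features $B$, for which it holds.*

1. *For Gaussian $z$, every representation of degree $k\le\frac1{100}\ln n$ has*
$$\mathbb EJ^{\pi_z}(z)\le0.95\,\mathbb EJ^\star .$$
*This also holds for the greedy policies $\arg\max_aF(s,a)^\top\varphi_k(z)$ with a fixed tie-breaking order. Episodes last two steps.*

2. *For Gaussian $z$, an agent that accesses $z$ only through $q$ adaptively chosen inner products per episode has expected return at most*
$$O\Big(\sqrt{\log(2q)/\log n}\Big)\,\mathbb EJ^\star .$$
*Episodes last at most $\log_2n$ steps.*

3. *With $z=r$, every policy whose weights are positive parts of polynomials of degree at most $\frac12(n-3)^{1/4}$ has an optimality gap of at least $\gamma/16$ for some $r\in[0,1]^n$. Episodes last two steps.*

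By Theorems 2 and 6, the degree needed to reach $99\%$ of the optimum in every MDP with at most $n$ state-actions is $\Theta(\log n)$.

Next, consider GPI over policies $\pi_1,\ldots,\pi_m$ fixed before $z$ is seen. It plays $\arg\max_a\max_lQ^{\pi_l}_{r_z}(s,a)$. The case $m=1$ is the greedy form of one-step FB with exact successor measures.

**Proposition 7 (Policy improvement can lose a polynomial factor).** *For infinitely many $n$, there is a two-step MDP with Gaussian rewards in which GPI over any $m$ policies has expected return at most $O\big(n^{-1/4}\sqrt{\log2m}\big)\,\mathbb EJ^\star$.*

## 6 Related work

Universal successor features [BBQ+18] and FB [TO21] let the forward map depend arbitrarily on the task. [Oll25b] formulates the zero-shot objective under Gaussian priors and learns the task encoder, with unrestricted policies. [Oll25a] identifies optimal features for strongly regularized policies. Here the encoder is given, the benchmark is the unregularized optimum, and we bound the complexity of the policy.

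One-step FB [ZJE26] is closest in architecture, but does not have a guarantee relative to the optimum. Proto successor measures [ASSZ25] and [TMP+26] use the affine structure of $K$, and recover optimal policies by optimizing over it after the reward is given. We know of no earlier horizon-free guarantee, valid for every MDP, for bilinear or low-degree zero-shot policies.

Exact planning is P-complete in the worst case [PT87]. Worst-case linear programming remains hard for small space even after preprocessing, under complexity assumptions [KRR16].

The mathematical antecedent of the degree-one bound is Pisier's logarithmic bound on the $K$-convexity constant [Pis89]. It controls the linear Hermite part of a map into a symmetric convex body. We need pointwise membership in a nonsymmetric polytope. In a similar spirit, oblivious routing in directed graphs has a polylogarithmic ratio for random demands [HKLR05]. Linear decision rules are classical in stochastic and robust optimization [KWG11], with approximation guarantees for uncertain constraints in [BG12, EG17].

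Several tools are borrowed. Averaging an optimizer over noisy objectives is the perturbed-optimizer construction [BBT+20]. Low-degree truncation comes from learning theory [LMN93, O'D14], and [CLRS13] applies Fourier analysis to the slack functions of small linear programs. The residual $\delta$ is a vector version of reward shaping [NHR99]. Predicting the task from the state is common in skill discovery [HDB+20].

The first part of Theorem 6 uses an anticoncentration lemma of Kane [Kan14]. The second is an adaptive-sensing bound in the spirit of [ACD13]. The third adapts the threshold-degree lower bound for gapped functions of [BCH+17], with a dual polynomial like that of [Špa08].

## 7 Conclusion

For random rewards, planning can be done in advance in every finite MDP. The result can be stored as a polynomial of logarithmic degree, and no smaller order of degree suffices in general. A bilinear object from one convex program loses only a logarithmic factor. Both constructions approximate the successor measure, whose dynamics constraint survives the approximation exactly.

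## References

[ACD13] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[ASSZ25] S. Agarwal, H. Sikchi, P. Stone, A. Zhang. Proto successor measure. *ICML*, 2025.

[BBQ+18] D. Borsa et al. Universal successor features approximators. arXiv, 2018.

[BBT+20] Q. Berthet et al. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

[BCH+17] A. Bouland, L. Chen, D. Holden, J. Thaler, P. Vasudevan. On the power of statistical zero knowledge. *FOCS*, 2017.

[BDM+17] A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[BG12] D. Bertsimas, V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.*, 2012.

[CK91] E. Carlen, P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.*, 1991.

[CLRS13] S. O. Chan, J. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *FOCS*, 2013.

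[EG17] O. El Housni, V. Goyal. Beyond worst-case: a probabilistic analysis of affine policies in dynamic optimization. *NeurIPS*, 2017.

[HDB+20] S. Hansen et al. Fast task inference with variational intrinsic successor features. *ICLR*, 2020.

[HKLR05] M. Hajiaghayi, J. H. Kim, T. Leighton, H. Räcke. Oblivious routing in directed graphs with random demands. *STOC*, 2005.

[Kan14] D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.

[KRR16] Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.

[KWG11] D. Kuhn, W. Wiesemann, A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Math. Program.*, 2011.

[LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

[LO94] R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.

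[NHR99] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

[Oll25a] Y. Ollivier. Which features are best for successor features? arXiv:2502.10790.

[Oll25b] Y. Ollivier. Tackling the zero-shot RL loss directly. arXiv:2502.10792.

[Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

[PT87] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.

[Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Špa08] R. Špalek. A dual polynomial for OR. arXiv, 2008.

[TMP+26] H. Tang et al. SUAF: spectral universal advantage features for zero-shot policy improvement. arXiv:2611.27919.

[TO21] A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. arXiv:2103.07945.

[XFB+23] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

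[ZJE26] C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

## Outline of the Supplementary Material

Appendix A sharpens the bilinear guarantee for short episodes. Appendix B contains all proofs.

## A Extended Results: Short Episodes

When episodes are short, we can tilt $\rho$ more strongly and clip the rare negative weights.

**Proposition 8.** *Assume that $z$ is Gaussian and that every episode ends after at most $H$ actions. Let $(\rho,F,V)$ be a bilinear representation. Set $\lambda:=2\sqrt{\ln2n}$ and $\eta:=\big(4\ln(4H\lambda)\big)^{-1/2}$. Then the degree-one policies*
$$\pi_z(a|s)\propto\rho(s,a)\big(1+\eta F(s,a)^\top z\big)_+$$
*satisfy $\mathbb EJ^{\pi_z}(z)\ge\frac{\eta}{2\lambda}\,\mathbb EJ^\star$.*

For $H\le\log_2n$, this fraction is $\Omega(1/\sqrt{\log n\log\log n})$. In the binary tree used for Theorem 6(2), a degree-one policy evaluates $2H$ inner products, so its fraction is $O(\sqrt{\log\log n/\log n})$. The bounds agree up to a factor $O(\log\log n)$.

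## B Proofs

We index state-actions by $i$ when convenient, and write $\|\cdot\|_p$ for $L^p$ norms over $z$.

Every $f\in L^2$ has an orthogonal decomposition $f=\sum_jf_{[j]}$ by degree. For $0\le\tau\le1$, the self-adjoint operator $T_\tau f:=\sum_j\tau^jf_{[j]}$ is an average, $T_\tau f(z)=\mathbb E[f(z')\mid z]$. For Gaussians, $z'=\tau z+\sqrt{1-\tau^2}\,g$ with $g$ an independent copy of $z$. For signs, each coordinate is resampled with probability $1-\tau$.

We use three standard facts, valid for both priors.

- **Hypercontractivity** [O'D14, Ch. 9–11]. For $0<\kappa\le1$,
$$\|T_{\sqrt\kappa}f\|_2\le\|f\|_{1+\kappa},\qquad\|T_{\sqrt\kappa}f\|_{1+1/\kappa}\le\|f\|_2. \tag{4}$$

- **Khinchin–Kahane inequality** ([LO94] for signs, hence for Gaussians by the central limit theorem). For any seminorm $W$ on $\mathbb R^d$,
$$\|W(z)\|_2\le\sqrt2\,\mathbb EW(z). \tag{5}$$

- **Subgaussian maxima.** If $u_1,\ldots,u_n$ have Euclidean norm at most $1$ and $L=\max_i|u_i^\top z|$, then
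$$\mathbb EL\le\sqrt{2\ln2n},\qquad\|L\|_2\le2\sqrt{\ln2n}. \tag{6}$$

Finally, for any function $v$ on states, the definition of $\operatorname{div}$ gives
$$\sum_{s,a}x(s,a)\Big(v(s)-\gamma\sum_{s'}P(s'|s,a)v(s')\Big)=\langle\operatorname{div}x,v\rangle. \tag{7}$$

### Proof of Theorem 2

*Construction.* Choose an optimal vertex $x^\star(z)$ of $K$ for each $z$, with a fixed tie-breaking order. Let $x^{(i)}\in K$ maximize coordinate $i$, and put
$$\bar x:=\frac12\,\mathbb Ex^\star+\frac1{2n}\sum_ix^{(i)}\in K .$$
All coordinates of $\bar x$ are positive. The functions $f_i:=x_i^\star/\bar x_i$ satisfy $0\le f_i\le2n$ and $\mathbb Ef_i\le2$.

Take parameters $0<\alpha<1$ and $0<\tau<\kappa\le1$. Define
$$y(z):=\alpha\bar x+(1-\alpha)\sum_{j\le k}\tau^jx^\star_{[j]}(z).$$
Each coordinate of $y$ is a polynomial of degree at most $k$. Let $F$ list their coefficients, so that $\pi_z\propto y(z)_+$.

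Since $\operatorname{div}x^\star$ is the constant $\mu_0$, we have $\operatorname{div}x^\star_{[0]}=\mu_0$ and $\operatorname{div}x^\star_{[j]}=0$ for $j\ge1$. Since $r_z$ has pure degree one, it is orthogonal to all terms except $x^\star_{[1]}$. Hence
$$\operatorname{div}y(z)=\mu_0,\qquad\mathbb E\langle y(z),r_z\rangle=(1-\alpha)\tau\,\mathbb EJ^\star. \tag{8}$$

*Nonnegativity.* Set $e_i:=T_\tau f_i-\sum_{j\le k}\tau^j(f_i)_{[j]}$. With coordinatewise products,
$$y=\tilde x-(1-\alpha)\,\bar xe,\qquad\tilde x:=\alpha\bar x+(1-\alpha)T_\tau x^\star. \tag{9}$$
By convexity, $\tilde x(z)\in K$, and clearly $\tilde x(z)\ge\alpha\bar x$. Let $u(z):=\max_i|e_i(z)|/\alpha$. If $u(z)\le1$, then $y(z)\ge0$, so $y(z)\in K$ and $M^{\pi_z}=y(z)$.

Put $q:=1+1/\kappa\ge2$, the conjugate exponent of $1+\kappa$. We have
$$e_i=T_{\sqrt\kappa}\sum_{j>k}(\tau/\kappa)^j\,\big(T_{\sqrt\kappa}f_i\big)_{[j]} .$$
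Apply (4) twice, with Parseval's identity in between:
$$\|e_i\|_q\le(\tau/\kappa)^{k+1}\|f_i\|_{1+\kappa}\le2(\tau/\kappa)^{k+1}n^{1/q}.$$
The last step uses $\mathbb Ef_i^{1+\kappa}\le2(2n)^\kappa$. Summing $q$-th powers over $i$ gives
$$\mathbb Eu^q\le\beta^2,\qquad\beta:=n\left(\frac{2(\tau/\kappa)^{k+1}}{\alpha}\right)^{q/2}. \tag{10}$$

*Cost of the exceptional tasks.* Let $W(z):=J^\star(z)+J^\star(-z)$ be the range of returns over all policies. It is a seminorm with $\mathbb EW=2\,\mathbb EJ^\star$.

By (8) and (9), $\operatorname{div}(\bar xe)=0$. So when $u>0$, both points $\bar x\pm\bar xe/(\alpha u)$ belong to $K$. Comparing their returns yields
$$|\langle\bar xe,r_z\rangle|\le\alpha uW/2, \tag{11}$$
which also holds when $u=0$. For $u>1$, (9) and (11) give
$$\langle y,r_z\rangle-J^{\pi_z}(z)\le W+\alpha uW/2\le\tfrac32u^{q/2}W .$$
For $u\le1$, the left side is zero. By Cauchy–Schwarz, (10) and (5), its expectation is at most $\frac32\beta\|W\|_2\le5\beta\,\mathbb EJ^\star$. Therefore
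$$\mathbb EJ^{\pi_z}(z)\ge\big((1-\alpha)\tau-5\beta\big)\,\mathbb EJ^\star. \tag{12}$$

*First claim.* Take $\kappa=1$, $\alpha=\varepsilon/3$ and $\tau=1-\varepsilon/3$. Then $\tau^{k+1}\le\varepsilon^2/(90n)$, so $5\beta\le\varepsilon/3$. Also $(1-\alpha)\tau\ge1-2\varepsilon/3$. Apply (12).

*Second claim.* Take $\kappa=k/(2\ln(100n))$, $\alpha=1/2$ and $\tau=\kappa e^{-2}$. The quantity in parentheses in (10) is at most $e^{-2k}$, so $\beta\le ne^{-k/\kappa}=10^{-4}/n$. Since $\kappa\ge1/(10n)$, we get $5\beta\le\kappa/200$. The factor in (12) is at least $\kappa/(2e^2)-\kappa/200\ge\kappa/16$.

*Third claim.* Let $\sigma=\sqrt{1-\tau^2}$ and $z'=\tau z+\sigma g$. Optimality of $x^\star(z')$ for $r_{z'}$ gives
$$\tau\langle x^\star(z'),r_z\rangle+\sigma J^\star(g)\ \ge\ \langle x^\star(z'),r_{z'}\rangle\ \ge\ \tau J^\star(z)+\sigma\langle x^\star(z),r_g\rangle .$$
Averaging over $g$ shows that $\langle T_\tau x^\star(z),r_z\rangle\ge J^\star(z)-\frac\sigma\tau\mathbb EJ^\star$ for every $z$. When $u(z)\le1$, (9) and (11) then give
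$$J^\star(z)-J^{\pi_z}(z)\le\tfrac\sigma\tau\,\mathbb EJ^\star+\tfrac32\alpha W(z).$$
Take $\kappa=1$, $\tau=(1+\varepsilon^2/4)^{-1/2}$ and $\alpha=\varepsilon\xi/12$. The first term equals $\frac\varepsilon2\mathbb EJ^\star$. By Markov's inequality, the second exceeds this value with probability at most $\xi/2$. By (10), $\Pr(u>1)\le(2n\tau^{k+1}/\alpha)^2$, which is at most $\xi/2$ for some $k$ of the stated order. ∎

### Proof of Theorem 4

*Existence.* Write $\delta_V$ for the residual associated with $V$. On the compact convex set $\mathcal C:=\{(x,Y):x\in K,\ \|Y_i\|\le x_i\}$, consider
$$\mathcal L(x,Y;V):=\sum_iY_i^\top(\delta_V)_i=\sum_iY_i^\top B_i-\sum_s(\operatorname{div}Y)(s)^\top V(s).$$
This function is affine in $(x,Y)$ and in $V$ separately. Its maximum over $\mathcal C$ is $\max_{x\in K}\langle x,\|\delta_V\|\rangle$.

That maximum tends to infinity with $V$. Indeed, $K$ contains a point with positive coordinates, and $V\mapsto B-\delta_V$ is linear and injective because $\gamma<1$. So the minimum over $V$ is attained. By the minimax theorem and compactness of $\mathcal C$, there is a saddle point $(\rho,Y;V)$.

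Minimality in $V$ forces $\operatorname{div}Y=0$. Maximality in $(\rho,Y)$ forces $\rho$ to maximize $\langle x,w\rangle$, and $Y_i=\rho_i\delta_i/w_i$ whenever $w_i>0$. Define $F_i:=\delta_i/w_i$ if $w_i>0$, $F_i:=Y_i/\rho_i$ if $w_i=0<\rho_i$, and $F_i:=0$ otherwise. Then $Y=\rho F$, and Definition 3 holds.

*Guarantee.* Put $\Psi:=\langle\rho,w\rangle$. By (7), every $x$ with $\operatorname{div}x=\mu_0$ satisfies
$$\langle x,r_z\rangle=\langle\mu_0,V^\top z\rangle+\langle x,\;w\,F^\top z\rangle. \tag{13}$$
For $x\in K$, the last term is at most $L(z)\langle x,w\rangle\le L(z)\Psi$. This is the inequality in (1).

The vector $\rho(1+F^\top z/L(z))$ is nonnegative and has divergence $\mu_0$, so it equals $M^{\pi_z}$. Apply (13) to this vector and to $\rho$, then subtract. This gives the equality in (1).

If $\Psi=0$, both expected returns are zero. Otherwise, consider any $i$ with $w_i>0$. Then $F_i$ is a unit vector, and Cauchy–Schwarz and (5) give
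$$\mathbb E\frac{(F_i^\top z)^2}{L}\ge\frac{(\mathbb E|F_i^\top z|)^2}{\mathbb EL}\ge\frac1{2\,\mathbb EL}.$$
Taking expectations in (1), we get $\mathbb EJ^{\pi_z}(z)\ge\Psi/(2\,\mathbb EL)$ and $\mathbb EJ^\star\le\Psi\,\mathbb EL$. Conclude with (6). ∎

The next lemma measures the effect of clipping negative weights.

**Lemma 9.** *Let $x$ and $y$ be finite signed measures on state-actions, with $\operatorname{div}x=\mu_0$. Let $\pi\propto y_+$, let $r$ be bounded, and let $\mathrm{Adv}:=Q_r^\pi-V_r^\pi$. Then*
$$\langle x,r\rangle-\langle M^\pi,r\rangle=\langle x-y_+,\mathrm{Adv}\rangle .$$

*Proof.* By the Bellman equation and (7) with $v=V_r^\pi$, the left side equals $\langle x,\mathrm{Adv}\rangle$. The advantage has mean zero under $\pi$ at each state, so $\langle y_+,\mathrm{Adv}\rangle=0$. The same argument applies with integrals in general spaces. ∎

### Proof of Theorem 5

Let $p_z\le C$ be the assumed densities, with respect to a probability measure $\nu$. The density of $(1-\gamma)M^{\hat\pi_z}$ with respect to $\rho$ is $m:=p_z/\mathbb Ep_z$. It satisfies
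$$\mathbb E\int m^2\,d\rho=\int\frac{\mathbb Ep_z^2}{\mathbb Ep_z}\,d\nu\le C .$$

The minimizer of $\ell$ is $G^\star(s,a)=\mathbb E[\varphi_k(z)\mid s,a]=\mathbb E[m(s,a,z)\varphi_k(z)]$. So $G^\star$ lists the coefficients of $m(s,a,\cdot)$ up to degree $k$. Moreover, $\ell(G)-\min\ell=\int\|G-G^\star\|^2d\rho$.

Let $\hat m:=\sum_j\tau^{\deg j}G_j\,\varphi_k(z)_j$. Parseval's identity gives
$$\mathbb E\int(T_\tau m-\hat m)^2d\rho\le\ell(G)-\min\ell+C\tau^{2k+2}. \tag{14}$$

The measure $x(z):=(T_\tau m)\rho/(1-\gamma)$ is an average of successor measures. It is therefore nonnegative, with divergence $\mu_0$. Since $T_\tau$ is self-adjoint and $r_0\ge0$,
$$\mathbb E\langle x(z),r_z\rangle=\mathbb E\langle M^{\hat\pi_z},r_0+\tau B^\top z\rangle\ge\tau\,\mathbb EJ^{\hat\pi_z}(z).$$

Apply Lemma 9 with $y=\hat m\rho/(1-\gamma)$, whose policy is the one defined by (3). We have $|\mathrm{Adv}|\le2\|r_z\|_\infty/(1-\gamma)$ and $|T_\tau m-\hat m_+|\le|T_\tau m-\hat m|$. Hence
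$$\langle x(z),r_z\rangle-J^{\pi_z}(z)\le\frac{2\|r_z\|_\infty}{(1-\gamma)^2}\int|T_\tau m-\hat m|\,d\rho .$$
Take expectations, then use Cauchy–Schwarz and (14). ∎

### Proof of Proposition 8

Let $y:=\rho(1+\eta F^\top z)$ and $\Psi:=\langle\rho,w\rangle$. Then $\operatorname{div}y=\mu_0$, and (13) gives $\mathbb E\langle y,r_z\rangle=\eta\Psi$.

Let $U$ be the optimal value function for the reward $w$. The rewards $r_z$ and $wF^\top z$ differ by potential shaping, so they have the same advantages. Since $|wF^\top z|\le L(z)w$, every policy satisfies $|\mathrm{Adv}(s,a)|\le2L(z)U(s)$.

The policy of $\rho$ is optimal for $w$, so its value equals $U$ at every state it visits. Averaging over its trajectories,
$$\sum_{s,a}\rho(s,a)U(s)=\mathbb E\sum_{t<H}(t+1)\gamma^tw(s_t,a_t)\le H\Psi .$$

For a standard normal $g$ and $b\ge0$, we have $\mathbb E(g-b)_+^2\le e^{-b^2/2}$. So the negative part of $1+\eta F_i^\top z$ has $L^2$ norm at most $\eta e^{-1/(4\eta^2)}$. Lemma 9 with $x=y$, Cauchy–Schwarz and (6) now yield
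$$\mathbb EJ^{\pi_z}(z)\ge\eta\Psi-2H\Psi\lambda\,\eta e^{-1/(4\eta^2)}=\eta\Psi/2 .$$
Finally, $\mathbb EJ^\star\le\lambda\Psi$ by (1) and (6). ∎

For the degree lower bound, we show that the sign of a low-degree polynomial rarely reacts to one large coordinate. Fix $T>0$. Call coordinate $i$ *pivotal* for a polynomial $p$ at $z$ if $p$ vanishes for some value of $z_i$ in $[-T,T]$, the other coordinates being fixed. This event does not depend on $z_i$.

**Lemma 10.** *Let $p\ne0$ be a polynomial on $\mathbb R^d$ of degree at most $k$, where $1\le k\le T^2$. For Gaussian $z$, the expected number of pivotal coordinates is $O\big(k^5(7T^2/k)^k\sqrt d\big)$.*

*Proof.* We first recall the argument for Kane's inequality,
$$\Pr\big(\|\nabla p(z)\|>t\,|p(z)|\big)=O(k^2/t). \tag{15}$$
It suffices to treat $t\ge2k$. Let $g$ be an independent copy of $z$, and let $h(\theta):=p(z\cos\theta+g\sin\theta)$. For each $\theta$, the pair $(h(\theta),h'(\theta))$ has the law of $(p(z),\nabla p(z)^\top g)$.

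Almost surely, $h(\theta)=e^{-\mathrm ik\theta}Q(e^{\mathrm i\theta})$ for a nonzero polynomial $Q$ of degree at most $2k$. Summing over the roots $\zeta$ of $Q$ gives
$$|h'/h|\le k+\sum_\zeta|e^{\mathrm i\theta}-\zeta|^{-1}.$$
This exceeds $t$ only within distance $4k/t$ of a root, hence on a fraction $O(k^2/t)$ of the circle. Given $z$, we have $|\nabla p^\top g|\ge\|\nabla p\|$ with probability at least $0.3$. This proves (15).

Integrating (15) gives
$$\sum_i\mathbb E\min\big(1,(\partial_ip/p)^2\big)\le\mathbb E\min\big(d,\|\nabla p\|^2/p^2\big)=O(k^2\sqrt d). \tag{16}$$

Now fix the other coordinates so that $i$ is pivotal, and let $v$ be the resulting polynomial in $z_i$. Outside a null set, $v$ is not identically zero. As it has a root, it is nonconstant. Put $b:=\sqrt k$, and rescale $v$ so that $\max_{[-b,b]}|v'|=1$.

Chebyshev's growth bound gives $|v'|\le(2T/b)^{k-1}$ on $[-T,T]$. Since $v$ has a root there, $|v|\le b(2T/b)^k$ on $[-T,T]$.

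Markov's polynomial inequality gives $|v''|\le k^2/b$ on $[-b,b]$. So $|v'|\ge1/2$ on a subinterval of length $b/(2k^2)$, where the Gaussian density is at least $e^{-k/2}/3$. Therefore
$$\mathbb E_{z_i}\min\big(1,(v'/v)^2\big)\ge\frac{be^{-k/2}}{6k^2}\cdot\frac{(4T^2/k)^{-k}}{4k}\ge\frac{(7T^2/k)^{-k}}{24k^3}.$$
Comparing with (16) proves the lemma. ∎

### Proof of Theorem 6

*First claim.* The initial state has $m$ actions with zero reward. Action $a$ leads to its own state, which has $N=m^7$ terminating actions $b$ with independent rewards $z_{ab}$. Thus $d=m^8$, $n=d+m$, and $\mathbb EJ^\star=\gamma(1+o(1))\sqrt{2\ln d}$ as $m\to\infty$. We may take $k=\lfloor\frac1{100}\ln n\rfloor$.

Let $p_a(z)$ be the polynomials at the initial state. Draw independent standard exponential variables $E_a$. Maximizing $p_a/E_a$ among the positive $p_a$ samples an action with probability proportional to $(p_a)_+$. If no $p_a$ is positive, use an independent uniform action.

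After fixing this auxiliary randomness, the first action $a_0(z)$ is determined by the signs of at most $m^2$ nonzero polynomials of degree at most $k$. The same is true of greedy policies.

Set $T:=2\sqrt{\ln d}$. Let $\mathcal P_{ab}$ be the event that coordinate $(a,b)$ is pivotal for one of these polynomials. We have $(7T^2/k)^k\le d^{0.08}$ for large $m$, because $\frac1{100}\ln2800<0.08$. Lemma 10 then gives, for large $m$,
$$\sum_{a,b}\Pr(\mathcal P_{ab})\le d^{1/4+1/2+0.08+o(1)}\le N .$$

Outside $\mathcal P_{ab}$, the action $a_0$ stays constant as $z_{ab}$ ranges over $[-T,T]$. This interval has probability at least $1/2$. Put $t:=\sqrt{2\ln N}$. By independence of the coordinates,
$$\Pr(a_0=a,\ t<z_{ab}\le T)\le\Pr(z_{ab}>t)\,\big(\Pr(\mathcal P_{ab})+2\Pr(a_0=a)\big).$$
Summing over $(a,b)$ gives
$$\Pr\Big(\max_bz_{a_0b}>t\Big)\le\Pr\Big(\max_{a,b}z_{ab}>T\Big)+3N\Pr(z_{11}>t)\le\frac1d+\frac3t=o(1).$$
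By Cauchy–Schwarz and (6), $\mathbb E\max_bz_{a_0b}\le t+o(\sqrt{\ln d})$, uniformly in the auxiliary randomness. Even with an optimal second action, the fraction of the optimum is at most $\sqrt{7/8}+o(1)<0.95$.

*Second claim.* Take a deterministic binary tree with $H$ decisions. The $d=2^H$ last-level state-actions have rewards $z_1,\ldots,z_d$, and the others have reward zero. Then $n=2d-2$ and $\mathbb EJ^\star=\Theta(\gamma^{H-1}\sqrt{\log n})$. We may assume $q\le d$.

Fix the agent's internal randomness. By Gram–Schmidt, adding queries if needed, we may assume that it observes $g_j=u_j^\top z$ for orthonormal $u_1,\ldots,u_q$, each determined by earlier answers. By Gaussian conditioning, the $g_j$ are independent standard normals, and the posterior mean of $z$ is $\hat z=\sum_jg_ju_j$. The expected return is thus at most $\gamma^{H-1}\mathbb E\max_i\hat z_i$.

View the $g_j$ as increments of a Brownian motion. Then $\hat z_i$ is the final value of a continuous martingale started at zero, with quadratic variation $v_i=\sum_ju_{j,i}^2$. Orthonormality gives $v_i\le1$ and $\sum_iv_i=q$.

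For $p\ge2$, the Burkholder–Davis–Gundy inequality states that $\|\hat z_i\|_p\le c\sqrt p\,\|\sqrt{v_i}\|_p$, with $c$ absolute [CK91]. Hence
$$\mathbb E\max_i\hat z_i\le\Big(\sum_i\mathbb E|\hat z_i|^p\Big)^{1/p}\le c\sqrt p\;q^{1/p}.$$
Take $p=2+\ln q$.

*Third claim.* Let $m=4k^2$. At the initial state, action *enter* leads to one of $m$ states uniformly at random, each with $m$ terminating actions. Action *exit* leads to a state with one terminating action. Thus $n=16k^4+3$.

Fix the two initial rewards to $0$ and the reward after *exit* to $7/8$. The remaining rewards form $m$ blocks, which we take in $\{0,1\}^m$.

Suppose the optimality gap is always less than $\gamma/16$. If all blocks are nonzero, *enter* must have probability greater than $1/2$. If at least $m/4$ blocks are zero, *exit* must have probability greater than $1/2$. So the difference $p$ between the polynomials for *enter* and *exit* is positive in the first case and negative in the second.

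For any univariate polynomial $Q$ of degree at most $k$, Lagrange interpolation gives
$$Q(0)=c_0Q(1)+\sum_{j=1}^kc_jQ(4j^2),$$
where $c_0>0$ and, for $j\ge1$,
$$|c_j|=\frac1{4j^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{4j^2-1}.$$
The coefficients sum to $1$, and the negative ones have total absolute value at most $1$. Move the negative terms to the left. Add the same multiple of $Q(1)$ to both sides so that each has total weight $2$. This gives probability measures $\nu,\nu'$ on $\{1,\ldots,m\}$ with
$$\tfrac12Q(0)+\tfrac12\mathbb E_\nu Q=\mathbb E_{\nu'}Q .$$

Turn $\nu$ and $\nu'$ into laws on nonzero blocks by drawing a uniform block of the given Hamming weight. Averaging a polynomial over strings of a given weight yields a polynomial in the weight, of no larger degree. So the last identity holds for all polynomials of degree at most $k$ on a block.

It follows, monomial by monomial, that $p$ has the same mean under two laws with independent blocks. In the first, each block has law $\nu'$. In the second, each block is zero with probability $1/2$ and has law $\nu$ otherwise. Under the first law, this mean is positive.

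Let $G(j)$ be the mean of $p$ under the second law, given that exactly $j$ blocks are zero. The same averaging argument shows that $G$ is a polynomial of degree at most $k$. We have $G(j)<0$ for integers $m/4\le j\le m$, while $\mathbb EG(X)>0$ for $X\sim\mathrm{Bin}(m,1/2)$.

Let $\Gamma>0$ be the maximum of $|G|$ on $\{m/2,\ldots,m/2+k\}$. These points lie within one standard deviation of the mean of $X$, so each has probability at least $c/k$ for an absolute $c>0$. Interpolation at these points gives $|G|\le(k+1)m^k\Gamma$ on $\{0,\ldots,m\}$. Hoeffding's inequality gives $\Pr(X<m/4)\le e^{-k^2/2}$. Thus
$$\mathbb EG(X)\le\Gamma\Big(-\frac ck+(k+1)(4k^2)^ke^{-k^2/2}\Big)<0$$
for large $k$, a contradiction. ∎

### Proof of Proposition 7

The initial state has three actions with zero reward. Action *enter* leads to a uniform state $j\in\{1,\ldots,N\}$, which has two terminating actions with rewards $\pm z_j$. The other two actions lead to states with one terminating action each, with rewards $bz_0$ and $-bz_0$, where $b=N^{-1/4}$. Thus $n=2N+5$ and $\mathbb EJ^\star\ge\gamma\,\mathbb E|z_1|$.

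For each stored policy, the $Q$-value of *enter* is $\gamma\,u_l^\top(z_1,\ldots,z_N)$ for some $\|u_l\|\le N^{-1/2}$. Let $Y:=\max_l|u_l^\top(z_1,\ldots,z_N)|$. By (6), $\|Y\|_2\le2\sqrt{\ln(2m)/N}$.

GPI enters only if $b|z_0|\le Y$. Given $z_1,\ldots,z_N$, this has probability at most $Y/b$. So the expected return of GPI is at most
$$\gamma b+\gamma\,\mathbb E\Big[\frac Yb\cdot\frac1N\sum_{j=1}^N|z_j|\Big]\le\gamma b+\frac{\gamma\|Y\|_2}{b}\le\gamma N^{-1/4}\big(1+2\sqrt{\ln2m}\big).\qquad∎$$
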